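# A Short Proof for Two Classes of Facets of an Assignment Problem with a 0–1 Side Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alfakih, Yi and Murty found two classes of facets for the integer hull of an assignment problem with one 0–1 side constraint, in the partitioned case with all four block counts positive. We give a single short proof for both classes, under the original hypotheses. After the rows and columns are suitably ordered, every inequality in either class says that a feasible assignment must use a cell above a staircase. Validity then follows from one count, and the facet property from cycles of length two and three. The proof needs no induction on the order of the problem, no rank computation for a base case, and no prior knowledge of the dimension of the polytope.

**Key Words:** Constrained assignment problem, exact matching, facet-inducing inequalities, staircase inequalities.

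# 1 Introduction

Let $I=J=\{1,\ldots,n\}$ index the rows and columns of a square array. An *assignment* is a 0–1 matrix $x=(x_{ij})$ satisfying

$$\sum_{j\in J}x_{ij}=1\quad (i\in I),\qquad\qquad \sum_{i\in I}x_{ij}=1\quad (j\in J). \tag{1}$$

It *uses* the cell $(i,j)$ if $x_{ij}=1$. Given coefficients $c_{ij}\in\{0,1\}$ and an integer $r$, an assignment is called a *solution matching* if

$$\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}=r. \tag{2}$$

Call a cell *red* if $c_{ij}=1$ and *blue* otherwise, so that (2) asks for exactly $r$ red cells.

In the *partitioned case* there are partitions $I=I_1\cup I_2$ and $J=J_1\cup J_2$ such that, of the four blocks

$$B_1=I_1\times J_1,\quad B_2=I_1\times J_2,\quad B_3=I_2\times J_2,\quad B_4=I_2\times J_1,$$

$B_1$ and $B_3$ are red, and $B_2$ and $B_4$ are blue. Put $n_1=|I_1|$ and $n_2=|J_1|$. An assignment with $k$ cells in $B_1$ has $n_1-k$, $n-n_1-n_2+k$ and $n_2-k$ cells in $B_2$, $B_3$ and $B_4$. Thus (2) fixes the four block counts $r_1,r_2,r_3,r_4$, and

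$$r=r_1+r_3,\quad |I_1|=r_1+r_2,\quad |I_2|=r_3+r_4,\quad |J_1|=r_1+r_4,\quad |J_2|=r_2+r_3. \tag{3}$$

We write $Q=Q^{n,r_1}_{n_1,n_2}$ for the convex hull of the solution matchings in this case.

Alfakih, Yi and Murty [1] showed, by subdividing the red edges, that finding a perfect matching with exactly $r$ red edges in a bipartite graph reduces to linear optimization over a polytope of this kind. Their main result [1, Theorems 3 and 4] is that two exponentially large classes of inequalities induce facets of $Q$. Both classes require $r_1,\ldots,r_4\ge1$, and the second also requires two nonadjacent blocks with counts at least 2.

The proof in [1] first determines $\dim Q$ and establishes the validity of each class by a case analysis. It then lists 8 affinely independent assignments of order 4 and 24 of order 6. Finally it runs one induction on $n$ for each class, each with four lifting cases and a converse argument showing that every inequality is reached.

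A further class of facets for the constrained assignment problem is the subject of Wang's thesis [5]. For general colorings, Jia, Svensson and Yuan [2] proved that the exact bipartite matching polytope has exponential extension complexity. They used covering inequalities defined by 0–1 labels on the nodes. Nägele, Nöbel and Zenklusen [3] constructed facets for the version that asks for an odd number of red edges, using matchings that differ from a diagonal matching along one cycle.

In this paper we prove the main result of [1] in full, by recognizing both classes as instances of one covering inequality. No result of the papers above is used, but several ideas have precedents. Our inequality is similar in spirit to the label constraints of [2], with ordered levels in place of 0–1 labels. The facet proof follows the standard indirect method [4, Chapter I.4], and uses cycles on a diagonal matching as in [3]. Its first step rests on interchanges of rows and columns, which also underlie the dimension theorem and the lifting lemma of [1].

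# 2 The Results

We consider the partitioned case throughout. For a set $E$ of cells let $x(E)=\sum_{(i,j)\in E}x_{ij}$. We abbreviate $x(A\times B)$ to $x(A,B)$, omitting the braces around a single index.

## 2.1 Staircase Inequalities

Let $h\ge4$ be even. A *staircase with $h$ levels* consists of partitions $I=R_1\cup\cdots\cup R_h$ and $J=C_1\cup\cdots\cup C_h$ with the following two properties.

**(i)** $I_1$ is the union of the $R_s$ with $s$ odd, and $J_1$ is the union of the $C_s$ with $s$ even.

**(ii)** There are nonnegative integers $d_1,\ldots,d_h$ and $e_1,\ldots,e_{h-1}$ such that, with $e_0=e_h=0$,

$$|R_s|=d_s+e_{s-1},\qquad |C_s|=d_s+e_s\quad(1\le s\le h),\qquad \sum_s e_s=r-2.$$

The rows in $R_s$ and the columns in $C_s$ have *level* $s$. A cell in $R_s\times C_t$ has *drop* $s-t$. By (i), a cell is red exactly when its drop is odd. By (ii), there is an assignment $M$ with $d_s$ cells in $R_s\times C_s$ and $e_s$ cells in $R_{s+1}\times C_s$ for each $s$. It has $r-2$ red cells, two fewer than a solution matching.

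Let $N=\bigcup_{s<t}R_s\times C_t$ be the set of cells with negative drop. The *staircase inequality* is

$$x(N)\ge1. \tag{4}$$

**Lemma 1** *For every staircase, (4) is a valid inequality for $Q$.*

**Proof.** The total drop of an assignment is the sum of all row levels minus the sum of all column levels. It is therefore the same as for $M$, namely $r-2$. If an assignment avoids $N$, its blue cells have drop at least 0 and its red cells have drop at least 1. It then has at most $r-2$ red cells, and is not a solution matching. ∎

**Theorem 1** *For a staircase with an even number $h\ge4$ of levels and with $d_1,\ldots,d_h\ge1$, inequality (4) is facet-inducing for $Q$.*

We prove Theorem 1 in Section 2.3, after deducing the theorems of [1] from it.

## 2.2 The Two Classes of Facets

As in [1], let $r_1,r_2,r_3,r_4\ge1$. Each inequality of [1] has a primary defining cell $(p,q)$, which may lie in any block. An inequality of the second class also has a secondary defining cell $(m,l)$ in one of the two adjacent blocks.

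Since $Q$ is determined by the four block counts, we may exchange the names of $I_1$ and $I_2$, exchange those of $J_1$ and $J_2$, or transpose the array, renaming the counts and colors accordingly. So there is no loss of generality in taking $(p,q)\in B_1$ and $(m,l)\in B_4$. In particular, inequality (21) of [1] is the transpose of inequality (15) of [1].

Both classes come from staircases with $R_1=\{p\}$ and $C_h=\{q\}$. For such a staircase, let $N'$ be the part of $N$ outside row $p$ and column $q$. The equations (1) for that row and column give

$$x(N)=\bigl(1-x(p,C_1)\bigr)+\bigl(1-x(R_h,q)\bigr)-x_{pq}+x(N').$$

Hence on $Q$, inequality (4) has the same slack as

$$x_{pq}+x(p,C_1)+x(R_h,q)-x(N')\le1. \tag{5}$$

### 2.2.1 The First Class

**Theorem 2** ([1, Theorem 3]) *Let $r_1,r_2,r_3,r_4\ge1$ and $(p,q)\in B_1$. Let $\mathcal K_R\subset I_2$ and $\mathcal K_C\subset J_2$ be nonempty, with $|\mathcal K_R|+|\mathcal K_C|=r_3+1$. Then*

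$$x_{pq}+x(p,\mathcal K_C)+x(\mathcal K_R,q)-x(I_2\setminus\mathcal K_R,\;J_2\setminus\mathcal K_C)\le1 \tag{6}$$

*is valid and facet-inducing for $Q$.*

**Proof.** Take the following four levels.

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $R_s$ | $\{p\}$ | $I_2\setminus\mathcal K_R$ | $I_1\setminus\{p\}$ | $\mathcal K_R$ |
| $C_s$ | $\mathcal K_C$ | $J_1\setminus\{q\}$ | $J_2\setminus\mathcal K_C$ | $\{q\}$ |
| $d_s$ | $1$ | $r_4$ | $r_2$ | $1$ |
| $e_s$ | $\lvert\mathcal K_C\rvert-1$ | $r_1-1$ | $\lvert\mathcal K_R\rvert-1$ | $0$ |

Property (i) is clear. Property (ii) follows from (3), which gives in particular

$$|R_2|=r_4+|\mathcal K_C|-1,\qquad |C_3|=r_2+|\mathcal K_R|-1,\qquad \sum_s e_s=r_1+r_3-2=r-2.$$

Here $N'=R_2\times C_3$, so (5) is (6). Apply Lemma 1 and Theorem 1. ∎

### 2.2.2 The Second Class

**Theorem 3** ([1, Theorem 4]) *Let $r_1,r_3\ge1$ and $r_2,r_4\ge2$. Let $(p,q)\in B_1$ and $(m,l)\in B_4$, with $l\ne q$. Let $\mathcal K_R\subseteq I_2\setminus\{m\}$, $\tilde{\mathcal K}_R\subseteq I_1\setminus\{p\}$ and $\mathcal K_C,\tilde{\mathcal K}_C\subset J_2$ be nonempty, with*

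$$\mathcal K_C\cap\tilde{\mathcal K}_C=\emptyset,\qquad |\mathcal K_R|+|\mathcal K_C|=r_3+1,\qquad |\tilde{\mathcal K}_R|+|\tilde{\mathcal K}_C|=r_2.$$

*Put $U=I_1\setminus(\tilde{\mathcal K}_R\cup\{p\})$, $V=I_2\setminus(\mathcal K_R\cup\{m\})$ and $W=J_2\setminus(\mathcal K_C\cup\tilde{\mathcal K}_C)$. Then*

$$x_{pq}+x(p,\mathcal K_C)+x(\mathcal K_R,q)-x(V,\tilde{\mathcal K}_C\cup W)-x(m,W)-x(U,W)-x(U\cup V,l)\le1 \tag{7}$$

*is valid and facet-inducing for $Q$.*

**Proof.** Take the following six levels.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $R_s$ | $\{p\}$ | $V$ | $U$ | $\{m\}$ | $\tilde{\mathcal K}_R$ | $\mathcal K_R$ |
| $C_s$ | $\mathcal K_C$ | $J_1\setminus\{q,l\}$ | $\tilde{\mathcal K}_C$ | $\{l\}$ | $W$ | $\{q\}$ |
| $d_s$ | $1$ | $r_4-1$ | $\lvert\tilde{\mathcal K}_C\rvert$ | $1$ | $\lvert\tilde{\mathcal K}_R\rvert$ | $1$ |
| $e_s$ | $\lvert\mathcal K_C\rvert-1$ | $r_1-1$ | $0$ | $0$ | $\lvert\mathcal K_R\rvert-1$ | $0$ |

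Again (i) is clear. Property (ii) follows from (3), which gives $\sum_s e_s=r-2$ and

$$|V|=r_4+|\mathcal K_C|-2,\qquad |U|=|\tilde{\mathcal K}_C|+r_1-1,\qquad |W|=|\tilde{\mathcal K}_R|+|\mathcal K_R|-1.$$

The set $N'$ is the union of $V\times(\tilde{\mathcal K}_C\cup\{l\}\cup W)$, $U\times(\{l\}\cup W)$ and $\{m\}\times W$. So (5) is (7). Apply Lemma 1 and Theorem 1. ∎

If $r_4=1$, the table still defines a staircase, now with $d_2=0$. Thus Lemma 1 also gives the validity of (7) in that case, as in [1, Lemma 4].

## 2.3 Proof of the Facet Property

**Proof of Theorem 1.** Let $F=\{x\in Q: x(N)=1\}$. Since every $d_s\ge1$, we can renumber the rows and columns so that $M$ is the diagonal assignment, and row $s$ and column $s$ have level $s$ for $s=1,\ldots,h$.

A *test assignment* is obtained from $M$ in one of two ways.

- For $s<t\le h$ of opposite parity, replace $(s,s),(t,t)$ by $(s,t),(t,s)$.
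- For $s<u<t\le h$ not all of the same parity, replace $(s,s),(u,u),(t,t)$ by $(s,t),(t,u),(u,s)$.

In both cases the removed cells are blue, exactly two of the new cells are red, and only $(s,t)$ lies in $N$. So every test assignment belongs to $F$.

Every cell $(s,t)$ with $s,t\le h$ is used by some test assignment. If $s=t$, take whichever of the pairs $\{1,2\}$, $\{3,4\}$ avoids $s$. If $s-t$ is odd, take the pair $\{s,t\}$. If $s-t$ is even and nonzero, take the triple $\{s,s+1,t\}$ when $s<h$, and the triple $\{1,t,h\}$ when $s=h$. In the last case $t$ is even, so $t\neq 1$.

Now let $\sum a_{ij}x_{ij}=\beta$ be any equation that holds on $F$. We will reduce it to $0=0$ by subtracting multiples of (1), (2) and the equation $x(N)=1$.

**Step 1: Reduction to one coefficient for each pair of levels.** Interchanging two rows of the same level, or two columns of the same level, maps $F$ to itself.

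Let $i>h$ be a row, of level $s$, and let $j\ne i$ be a column, of level $t$. A test assignment using $(s,t)$ also uses $(i,i)$. Interchanging columns $t$ and $j$, if they differ, gives an assignment in $F$ that uses $(s,j)$ and $(i,i)$. Interchanging its rows $s$ and $i$ gives another assignment in $F$. Comparing these two, we get

$$a_{ij}-a_{sj}=a_{ii}-a_{si}.$$

This holds trivially for $j=i$ as well. So rows $i$ and $s$ of $(a_{ij})$ differ by a constant. The same argument, with the roles of rows and columns exchanged, shows that columns of equal level differ by a constant. After subtracting multiples of (1), we may therefore assume that

$$a_{ij}=a_{st}\qquad\text{for all }(i,j)\in R_s\times C_t. \tag{8}$$

**Step 2: Normalization.** All subtractions in this step preserve (8). Using (1), we can subtract any array of the form $\lambda_s+\mu_t$ from $(a_{st})$. Solving successively along the cells $(1,1),(2,1),(2,2),(3,2),\ldots,(h,h)$, we arrange that

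$$a_{ss}=0\quad(1\le s\le h),\qquad a_{s+1,s}=0\quad(1\le s<h).$$

The array $c_{st}+t-s$ is the coefficient array of a combination of (1) and (2). It vanishes on the cells just listed and equals $-2$ at $(3,1)$. Subtracting a multiple of it, we also get $a_{31}=0$. Finally, subtracting a multiple of $x(N)=1$ gives $\beta=0$ and changes none of these zero entries.

**Step 3: All remaining coefficients vanish.** The test assignments now give

$$a_{st}+a_{ts}=0\qquad(s<t\le h\text{ of opposite parity}), \tag{9}$$

$$a_{st}+a_{tu}+a_{us}=0\qquad(s<u<t\le h\text{ not all of the same parity}). \tag{10}$$

For $t\ge s+2$, the choices $u=s+1$ and $u=t-1$ in (10) yield

$$a_{t,s+1}=-a_{st}=a_{t-1,s}.$$

So the $h\times h$ matrix $(a_{st})$ is constant along each diagonal below the main one. Let $g_k$ be its value on the cells of drop $k\ge0$. Then $g_0=g_1=g_2=0$ by Step 2, and

$$a_{ts}=g_{t-s},\qquad a_{st}=-g_{t-s-1}\qquad(s<t\le h),$$

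where the case $t=s+1$ of the second formula comes from (9).

Let $3\le k\le h-1$. If $k$ is odd, (9) for the pair $1<k+1$ gives $g_k=g_{k-1}$. If $k$ is even, then $k+2\le h$ because $h$ is even, and (10) for the triple $1<3<k+2$ gives $g_k=g_{k-1}+g_2=g_{k-1}$. Hence every $g_k$ is zero, and by (8) so is every $a_{ij}$.

We have shown that the affine hull of $F$ is $L\cap\{x:x(N)=1\}$, where $L$ is the affine space defined by (1) and (2). Replacing $(1,1),(2,2),(3,3)$ in $M$ by $(1,2),(2,3),(3,1)$ gives a solution matching with $x(N)=2$. Therefore

$$\dim L-1=\dim F<\dim Q\le\dim L,$$

and $F$ is a facet of $Q$. ∎

# 3 Summary and Concluding Remarks

The two classes of [1] are staircase inequalities with four and six levels, and one argument shows that both are facet-inducing. The argument also gives $\dim Q=\dim L=n^2-2n$ whenever $r_1,\ldots,r_4\ge1$, because an inequality of the first class then exists.

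Theorem 1 covers more than these two classes. To show that their description is incomplete, the authors of [1] take $n=8$, $I_1=\{1,2\}$, $J_1=\{1,2,3,4\}$, $r=4$, and the point $\hat x$ with value $\frac12$ in the cells

$$11,\ 15,\ 24,\ 27,\ 35,\ 38,\ 43,\ 44,\ 56,\ 57,\ 62,\ 66,\ 73,\ 78,\ 81,\ 82$$

and 0 elsewhere. They report that no facet from their two classes cuts it off. Consider the staircase with row sets $\{1\},\{3,4,7\},\{2\},\{5,6,8\}$ and column sets $\{5,8\},\{3,4\},\{6,7\},\{1,2\}$. It has $d=(1,2,1,2)$ and $e=(1,0,1)$, so it induces a facet. Since $\hat x(N)=\hat x_{11}=\frac12$, this facet cuts off $\hat x$.

We have not compared the staircase inequalities with the class in [5], so we claim no priority for the additional facets. Nor do we claim that staircase inequalities, together with (1), (2) and nonnegativity, describe $Q$ completely.
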